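# Weak* and Mackey approximation of subgradients of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a sequence of proper lower semicontinuous convex functions on a weakly Lindelöf determined space, we give a pointwise condition that is necessary and sufficient for weak* approximation by their subgradients, with the optimal norm bound. On strongly weakly compactly generated (SWCG) spaces we obtain the Attouch theorem for the Mackey topology, under a qualification condition that is automatic in reflexive spaces. Conversely, a weakly compactly generated space is SWCG as soon as the Mackey approximants can be chosen by a rule depending on the individual function. No rule is needed for this converse in separable subspaces of SWCG spaces or, if a measurable cardinal exists, in any separable space.

**Keywords:** subdifferentials, Attouch's theorem, Mosco convergence, Mackey topology, weakly Lindelöf determined spaces, strongly weakly compactly generated spaces.

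## 1. Introduction

On a reflexive space, every subgradient of a Mosco limit of convex functions $f_n$ is a norm limit of subgradients of the $f_n$, see Attouch (1984). This fails without reflexivity, see Attouch and Beer (1993). Zagrodny (2005) recovered weak* convergence in weakly compactly generated (WCG) spaces, for functions with a common upper bound on an open set. In Theorem 2 of Zagrodny (2007), where the subgradient is normalized to be $0$ at the point $0$, that bound was replaced by

$$f_n(x)+Md_Q(x)+\epsilon_n\ge 0\quad\text{for all }x\text{ and }n,\qquad \epsilon_n\to0. \tag{1}$$

Here $d_Q$ is the distance from a weakly compact convex symmetric set $Q$ generating the space, and the resulting subgradients converge uniformly on $Q$. More recently, Correa, Pérez-Aros and Santander (2025, Theorem 5.7) obtained weak* approximation from Γ-convergence, again in WCG spaces, when the conjugates are equicoercive. A related result on Moreau envelopes is in Zagrodny (2026).

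We improve both the hypothesis and the conclusion. First, the generating set can be removed from (1). In the strictly larger class of weakly Lindelöf determined (WLD) spaces, the exact replacement for (1) is

$$\liminf_{n\to\infty}\ \inf_{\|x\|\le1}\big(f_n(x)+M\|x-y\|\big)\ge0\quad\text{for every }y, \tag{2}$$

and the least such $M$ is the best asymptotic bound on the norms of the subgradients. This follows from a criterion for possibly uncountable families of sets in an arbitrary Banach space (Theorem 3). Among spaces with an unconditional basis, and among duals of separable spaces, the pointwise criterion holds only in the WLD ones (Theorem 6).

Second, we ask when convergence on one set $Q$ can be upgraded to convergence on all weakly compact sets, that is, to Mackey convergence. This topology was used by Zabell (1992) to study conjugates of Mosco convergent functions. The upgrade is possible in SWCG spaces, under a qualification condition that covers both Attouch's and Zagrodny's assumptions (Theorem 4). Most of our work goes into the converse (Theorem 5). For WCG spaces, we prove it when each approximating subgradient depends only on its own function. For separable subspaces of SWCG spaces, we prove it without that requirement. The extension of the latter statement to all separable spaces uses a measurable cardinal; nothing else in the paper goes beyond the usual axioms.

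## 2. Preliminaries

Throughout, $E\neq\{0\}$ is a real Banach space, and $B$, $B^*$ are the closed unit balls of $E$, $E^*$. A *disc* is a nonempty bounded convex symmetric set. For bounded $A\subset E$ we put $\|x^*\|_A:=\sup_{a\in A}|\langle x^*,a\rangle|$. A sequence $\{x_n^*\}$ is *Mackey null* if $\|x_n^*\|_K\to0$ for every weakly compact $K$.

We call a family $\mathcal Q$ of discs *admissible* if its union spans a dense subspace and, for each $x^*\in E^*$, the set $\{Q\in\mathcal Q:\|x^*\|_Q>0\}$ is countable. A single disc with dense span forms an admissible family. The space is *WLD* if it has an admissible family of segments $[-e,e]$. This class contains all closed subspaces of WCG spaces, some of which are not WCG, see Hájek et al. (2008).

The space is *SWCG* if it has a weakly compact disc $Q$ such that, for each weakly compact $K$ and each $\epsilon>0$, we have $K\subset mQ+\epsilon B$ for some $m$. We then say that $Q$ generates $E$ strongly. In this case a bounded sequence with $\|x_n^*\|_Q\to0$ is Mackey null. Reflexive spaces, separable Schur spaces and $L_1(\mu)$ with $\sigma$-finite $\mu$ are SWCG, see Schlüchtermann and Wheeler (1988).

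A sequence $\{f_n\}$ *Mosco converges* to $f$ if:

**S1:** $f(x)\le\liminf f_n(x_n)$ whenever $x_n\to x$ weakly;

**S2:** every $x$ is the norm limit of a sequence $\{x_n\}$ with $f_n(x_n)\to f(x)$.

If S1 is required only for norm convergent sequences, we speak of *Γ-convergence*. In both cases S1 passes to subsequences, since missing terms can be filled in with $x$.

We write $\partial f$ for the subdifferential of convex analysis. The following facts are due to Brøndsted and Rockafellar (1965).

**THEOREM 1** *Let $f$ be proper, lower semicontinuous and convex on $E$. If $\epsilon>0$ and $f(y)\le\inf f+\epsilon$, then there are $u$ and $u^*\in\partial f(u)$ with $\|u-y\|\le\sqrt\epsilon$ and $\|u^*\|\le\sqrt\epsilon$. Moreover, $f$ is the supremum of the functions $f(u)+\langle u^*,\cdot-u\rangle$ with $u^*\in\partial f(u)$, and every $x\in\operatorname{dom}f$ is a limit of points $u_k\in\operatorname{dom}\partial f$ with $f(u_k)\to f(x)$.*

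In Section 4 we also use the covering theorem of Solecki (1994).

**THEOREM 2** *Let $\mathcal I$ be any family of closed subsets of a Polish space. If an analytic set cannot be covered by countably many members of $\mathcal I$, then it contains a $G_\delta$ set which cannot be so covered. If a measurable cardinal exists, the same holds for coanalytic sets.*

Solecki proves the second assertion for all $\boldsymbol\Sigma^1_2$ sets, assuming that every set of reals has a sharp. A measurable cardinal implies this assumption.

## 3. Results

**THEOREM 3** *Let $\mathcal Q$ be an admissible family in a Banach space $E$, let $M\ge0$, and let $f_n:E\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and convex. The two conditions*

**i:** *there are $y_n\to0$ with $f_n(y_n)\to0$;*

**ii:** *$\liminf_n\inf_{x\in B}\big(f_n(x)+Md_Q(x)\big)\ge0$ whenever $Q$ is a sum of finitely many distinct members of $\mathcal Q$;*

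*hold if and only if there are sequences $\{x_n\}\subset E$ and $\{x_n^*\}\subset E^*$ such that*

**a:** *$x_n\to0$ and $f_n(x_n)\to0$;*

**b:** *$x_n^*\in\partial f_n(x_n)$ for all $n$;*

**c:** *$x_n^*\to0$ weak\* and $\limsup_n\|x_n^*\|\le M$;*

**d:** *$\|x_n^*\|_Q\to0$ for every $Q\in\mathcal Q$.*

*If $E$ is WLD, then sequences satisfying (a)–(c) exist if and only if (i) and (2) hold.*

*Proof.* Suppose that (a)–(c) hold. Then (i) is clear. For $x\in B$ and $y\in E$, the subgradient inequality gives

$$f_n(x)+M\|x-y\|\ge f_n(x_n)-(\|x_n^*\|-M)^+(1+\|y\|)-|\langle x_n^*,y\rangle|-\|x_n^*\|\,\|x_n\|.$$

This proves (2). If (d) holds too, taking the infimum over $y\in Q$ proves (ii).

Now assume (i) and (ii).

*Step 1: finitely many discs.* We localize the argument of Zagrodny (2007). Let $\mathcal F\subset\mathcal Q$ be finite and nonempty, and let $Q$ be the sum of its members. Note that $Q$ contains each of them. Put $F_n:=f_n+Md_Q$ on $B$ and $F_n:=\infty$ elsewhere. By (i) and (ii), both $F_n(y_n)$ and $\inf F_n$ tend to $0$. Hence there are positive $\epsilon_n\to0$ with $F_n(y_n)\le\inf F_n+\epsilon_n$ for large $n$.

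Theorem 1 gives $v_n^*\in\partial F_n(u_n)$ with $\|u_n-y_n\|\le\sqrt{\epsilon_n}$ and $\|v_n^*\|\le\sqrt{\epsilon_n}$. Thus $u_n\to0$ and

$$\inf F_n\le F_n(u_n)\le F_n(y_n)+\epsilon_n,$$

so $f_n(u_n)\to0$. For large $n$ the point $u_n$ is interior to $B$, and the sum rule yields

$$v_n^*=u_n^*+z_n^*,\qquad u_n^*\in\partial f_n(u_n),\quad z_n^*\in\partial(Md_Q)(u_n).$$

We have $\|z_n^*\|\le M$ and $\langle z_n^*,q-u_n\rangle\le0$ for all $q\in Q$. By symmetry, $\|z_n^*\|_Q\le M\|u_n\|$. For the finitely many remaining $n$, take any pair $(u_n,u_n^*)$ in the graph of $\partial f_n$. We have attached to $\mathcal F$ a sequence of pairs for which

$$e_n(\mathcal F):=\|u_n\|+|f_n(u_n)|+(\|u_n^*\|-M)^++\max_{A\in\mathcal F}\|u_n^*\|_A\longrightarrow0.$$

*Step 2: the whole family.* Fix such a sequence for every $\mathcal F$. Let $\mathcal Q_1$ consist of one member of $\mathcal Q$. Given a countable $\mathcal Q_j$, consider all functionals attached to its finite subfamilies, and form $\mathcal Q_{j+1}$ by adding every member of $\mathcal Q$ on which one of them is not identically zero. By admissibility, $\mathcal Q_\infty:=\bigcup_j\mathcal Q_j$ is countable. Every functional attached to a finite subfamily of $\mathcal Q_\infty$ vanishes on every member of $\mathcal Q\setminus\mathcal Q_\infty$.

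Write $\mathcal Q_\infty$ as the union of nonempty finite families $\mathcal F_1\subset\mathcal F_2\subset\dots$. Choose $N_1<N_2<\dots$ such that $e_n(\mathcal F_k)\le1/k$ for $n\ge N_k$. For $N_k\le n<N_{k+1}$, let $(x_n,x_n^*)$ be the $n$-th pair attached to $\mathcal F_k$. For $n<N_1$ use $\mathcal F_1$. Then (a), (b), (d) and the norm bound in (c) hold. A bounded sequence that tends to zero on a linearly dense set is weak* null, which completes (c).

*Step 3: WLD spaces.* Assume (i) and (2), and take an admissible family of segments. The functions $h_n(y):=\inf_{x\in B}(f_n(x)+M\|x-y\|)$ satisfy

$$h_n(y)\ge h_n(y')-M\|y-y'\|,\qquad \inf_Qh_n=\inf_B(f_n+Md_Q).$$

A finite sum $Q$ of segments is compact. Applying (2) at the points of finite $\epsilon$-nets of $Q$, we obtain (ii). ■

**Remark 1** Theorem 2 of Zagrodny (2007) follows by taking $\mathcal Q=\{Q\}$, since (1) implies (ii). Its estimate $k_n\|x_n^*\|_Q\le r_n$ holds with $k_n:=(\|x_n^*\|_Q+1/n)^{-1/2}$ and $r_n:=1/k_n$. Our necessity argument refines Remark 1 of that paper. Step 2 is the usual closing-off argument for Σ-products. Its topological counterpart is the selection theorem of Feng, Gruenhage and Shen (2019, Proposition 4.1).

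We now apply Theorem 3 to convergent sequences. Given a topology $\tau$ on $E^*$, we say that $\partial f$ is *$\tau$-approximable* if, for every $\bar x$ and every $\bar x^*\in\partial f(\bar x)$, there are $x_n^*\in\partial f_n(x_n)$ with

$$x_n\to\bar x,\qquad f_n(x_n)\to f(\bar x),\qquad x_n^*\xrightarrow{\ \tau\ }\bar x^*.$$

The qualification condition below is modelled on the compactly epi-Lipschitzian sets of Borwein and Strojwas (1985).

**THEOREM 4** *Let $f,f_1,f_2,\dots$ be proper lower semicontinuous convex functions on $E$. Suppose that there are $r>0$, $c\in\mathbb R$ and a weakly compact set $K$ such that*

$$rB\subset\{x:f_n(x)\le c\}+K\quad\text{for all large }n. \tag{3}$$

**a:** *If $E$ is WLD and $f_n$ Mosco converges to $f$, then $\partial f$ is weak\*-approximable. When $K$ is norm compact, Γ-convergence suffices.*

**b:** *If a weakly compact disc $Q$ spans a dense subspace of $E$ and $f_n$ Mosco converges to $f$, then the weak\* approximants can be chosen to converge uniformly on $Q$.*

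**c:** *If $E$ is SWCG, then $f_n$ Mosco converges to $f$ if and only if $\partial f$ is Mackey-approximable.*

*Proof.* Assume the convergence, and fix $\bar x^*\in\partial f(\bar x)$. Replace $f_n$ by $f_n(\bar x+\cdot)-f(\bar x)-\langle\bar x^*,\cdot\rangle$, and do the same with $f$. The points of $\{f_n\le c\}$ used in (3) lie in the bounded set $rB-K$. Hence (3) persists, with $K+\bar x$ and a larger constant. We may therefore assume that $\bar x=0$, $\bar x^*=0$, $f\ge f(0)=0$ and $c\ge0$. Condition (i) of Theorem 3 follows from S2.

Let $Q$ be a weakly compact disc, taken norm compact in the case of Γ-convergence. The set

$$L:=\{(1-t)q-tk:\ q\in Q,\ k\in K,\ 0\le t\le1\}$$

is compact in the corresponding topology. It is also sequentially compact, by the Eberlein–Šmulian theorem. So S1 gives $\eta_n:=\max\{0,-\inf_Lf_n\}\to0$.

Let $x\notin Q$ and $d:=d_Q(x)$. Write $x=q+h$ with $q\in Q$ and $\|h\|=d$. For large $n$, (3) gives $-rh/d=v+k$ with $f_n(v)\le c$ and $k\in K$. For $t:=d/(r+d)$ we have

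$$(1-t)x+tv=(1-t)q-tk\in L.$$

By convexity, $-\eta_n\le(1-t)f_n(x)+tc$, that is,

$$f_n(x)+\frac{c+\eta_n}{r}\,d_Q(x)+\eta_n\ge0.$$

This also holds for $x\in Q$, because $Q\subset L$. Thus the inequality in (ii) holds with $M:=(c+1)/r$, which does not depend on $Q$. Theorem 3, applied to a family of segments, gives (a). Applied to $\{Q\}$, it gives (b). Taking a strongly generating $Q$ in (b) gives one implication of (c).

Conversely, let $\partial f$ be Mackey-approximable and let $w_n\to w$ weakly. For $\bar x^*\in\partial f(\bar x)$, its approximants converge uniformly on $\{w,w_1,w_2,\dots\}$. Hence

$$f_n(w_n)\ge f_n(x_n)+\langle x_n^*,w_n-x_n\rangle\longrightarrow f(\bar x)+\langle\bar x^*,w-\bar x\rangle,$$

and Theorem 1 gives S1. Condition S2 holds on $\operatorname{dom}\partial f$ by assumption. It extends to $\operatorname{dom}f$ by Theorem 1 and a diagonal argument. Outside $\operatorname{dom}f$ it follows from S1 with a constant sequence. ■

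**Remark 2** In a reflexive space, S2 implies (3) with a large ball as $K$, and the Mackey topology is the norm topology. So (c) contains Theorem 3 of Zagrodny (2007), the necessity part of the Attouch theorem. A common upper bound on an open set gives (3) with a singleton $K$, so (b) contains Theorem 4 of that paper. Condition (3) also allows domains with empty interior: a common upper bound on a ball of a closed subspace with a reflexive complement is enough.

**Remark 3** Correa, Pérez-Aros and Santander (2025) assume that every sequence with $\sup_nf_n^*(x_n^*)<\infty$ is bounded, where $f_n^*$ is the conjugate. Under Γ-convergence to a proper $f$, this implies (3) with $K=\{0\}$. Hence (a) extends their approximation result both in the class of spaces and in the qualification.

Indeed, take $y_n\to y$ with $f_n(y_n)\to f(y)<\infty$, and consider only large $n$. By S1, the $f_n$ have a common lower bound on a ball about $y$. Convexity gives $f_n\ge-\rho(1+\|\cdot\|)$ for some $\rho>0$, so there are $a_n^*\in\rho B^*$ with $f_n^*(a_n^*)\le\rho$. Their assumption provides $R$ such that $f_n^*>\rho+1$ on the sphere of radius $R$ about $a_n^*$. Outside this sphere, convexity gives $f_n^*(x^*)\ge\rho+\|x^*-a_n^*\|/R$. Inside it, $f_n^*(x^*)\ge\langle x^*,y_n\rangle-f_n(y_n)$ is uniformly bounded below. Thus $f_n^*\ge\|\cdot\|/R-c$ for some $c$, that is, $f_n\le c$ on $R^{-1}B$.

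**Example 1** The sums in (ii) cannot be replaced by single members of $\mathcal Q$. In the Euclidean plane let $Q_i:=[-e_i,e_i]$ and $f_n(s,t):=\max\{s,t\}$. Then $f_n+d_{Q_i}\ge0$ for $i=1,2$, but all subgradients lie in the segment $[e_1,e_2]$.

**Example 2** The Mackey topology in Theorem 4(c) cannot be replaced by the norm topology. On the SWCG space $\ell_1$, the coordinate functionals Mosco converge to $0$ by the Schur property, and all their subgradients have norm one.

## 4. Converse results: approximation of subgradients and the structure of the space

Let $\mathcal S$ be the set of sublinear functions $g:E\to\mathbb R$ with $g\le\|\cdot\|$. For such functions $\partial g(x)\subset\partial g(0)\subset B^*$. A *test sequence* is a sequence in $\mathcal S$ which Mosco converges to a nonnegative member of $\mathcal S$. Test sequences satisfy (3), and $0$ is a subgradient of their limit at $0$. Since members of $\mathcal S$ are weakly lower semicontinuous, every nondecreasing sequence in $\mathcal S$ with nonnegative supremum is a test sequence.

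**THEOREM 5** *For a WCG space $E$, consider the following statements.*

**A:** *$E$ is SWCG.*

**B:** *There is a map $S:\mathcal S\to E^*$ with $S(g)\in\partial g(0)$ such that $\{S(g_n)\}$ is Mackey null for every test sequence $\{g_n\}$.*

**C:** *Whenever $f,f_n$ are proper, lower semicontinuous and convex, (3) holds and $f_n$ Mosco converges to $f$, the subdifferential $\partial f$ is Mackey-approximable.*

**D:** *For every test sequence $\{g_n\}$ there is a Mackey null sequence with $x_n^*\in\partial g_n(0)$.*

*Then (A)⇔(B)⇒(C)⇒(D). All four statements are equivalent if $E$ is separable and isomorphic to a subspace of an SWCG space. If a measurable cardinal exists, they are equivalent for every separable $E$.*

We need two lemmas. The first uses the classical construction of James (1964).

**LEMMA 1** *Assume (D). If $L\subset E$ is bounded and $\|x_n^*\|_L\to0$ for every Mackey null sequence in $B^*$, then $L$ is relatively weakly compact.*

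*Proof.* Otherwise the weak* closure of $L$ in $E^{**}$ contains some $z^{**}$ with $\operatorname{dist}(z^{**},E)>\theta>0$. Inductively, choose $z_n^*\in B^*$ vanishing at $z_1,\dots,z_{n-1}$ with $\langle z^{**},z_n^*\rangle>\theta$, and then choose $z_n\in L$ close to $z^{**}$ on $z_1^*,\dots,z_n^*$. This gives

$$\langle z_j^*,z_n\rangle>\theta\quad(j\le n),\qquad\langle z_j^*,z_n\rangle=0\quad(j>n). \tag{4}$$

Let $z^*$ be a weak* cluster point of $\{z_j^*\}$. It vanishes at every $z_n$. The functions $g_n:=\frac12\max_{j\le n}(z_j^*-z^*)$ increase and have nonnegative supremum, so they form a test sequence. Every element of $\partial g_n(0)$ exceeds $\theta/2$ at $z_n\in L$. The sequence given by (D) therefore contradicts the assumption on $L$. ■

Schlüchtermann and Wheeler (1988) showed that $E$ is SWCG exactly when $B^*$ is Mackey metrizable. Under (D), it is enough to describe the null sequences by countably many sets.

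**LEMMA 2** *Assume (D). Suppose that there are sets $V_n\subset B^*$ such that*

(α) *every sequence with $b_n\in V_n$ is Mackey null;*

(β) *for each $n$, every Mackey null sequence in $B^*$ lies eventually in $V_n$.*

*Then $E$ is SWCG.*

*Proof.* Condition (α) says that $\sup_{b\in V_n}\|b\|_K\to0$ for each weakly compact $K$. Thus both conditions persist if $V_n$ is replaced by the weak* closed absolutely convex hull of $V_1\cap\dots\cap V_n$, and we make this replacement.

For each $n$ there is $m>n$ with $2V_m\cap B^*\subset V_n$. Otherwise, points $b_m\in(2V_m\cap B^*)\setminus V_n$ would form a Mackey null sequence by (α), contrary to (β). Passing to a subsequence, we assume that

$$2V_{n+1}\cap B^*\subset V_n\quad\text{for all }n.$$

Let $p_n(x):=\sup_{b\in V_n}\langle b,x\rangle$. These are seminorms bounded by the norm, and

$$\inf_{y\in E}\big(2p_{n+1}(y)+\|x-y\|\big)\le p_n(x). \tag{5}$$

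Indeed, the left side is a seminorm in $x$, and every linear functional below it belongs to $2V_{n+1}\cap B^*$. So (5) follows from the Hahn–Banach theorem.

Define the closed disc

$$L:=\{z\in B:\ p_m(z)\le2^{-m}\text{ for all }m\}.$$

By (β), Mackey null sequences in $B^*$ tend to zero uniformly on $L$. By Lemma 1, $L$ is weakly compact.

Let $K\subset RB$ be weakly compact and let $\epsilon>0$. By (α), there is $n$ with $p_n<\epsilon$ on $K$. Given $x\in K$, start from $x_n:=x$ and use (5) repeatedly to obtain $x_m$, $m\ge n$, with

$$p_m(x_m)<2^{n-m}\epsilon,\qquad\|x_{m+1}-x_m\|<2^{n-m}\epsilon.$$

The limit $z$ of this sequence satisfies $\|z-x_m\|\le2^{n-m+1}\epsilon$. Hence $\|z-x\|\le2\epsilon$, and $p_m(z)\le3\cdot2^{n-m}\epsilon$ for $m\ge n$. For $m<n$ we have $p_m(z)\le\|z\|\le R+2\epsilon$. Therefore

$$K\subset2^n(R+3\epsilon)L+2\epsilon B,$$

and $L$ generates $E$ strongly. ■

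In the next proof, a subgradient of the maximum of two functionals is used to compare them. This is a convex version of a selection argument from Feng, Gruenhage and Shen (2019). The combination of a diagonal property with Baire category follows the pattern of Todorčević (1996).

*Proof of Theorem 5.* Theorem 4 gives (A)⇒(C), and each of (B) and (C) implies (D).

*(A)⇒(B).* Let $Q$ generate $E$ strongly. Let $S(g)$ minimize the weak* lower semicontinuous function $\|\cdot\|_Q$ on the weak* compact set $\partial g(0)$. Since (D) holds, $\|S(g_n)\|_Q\to0$ for every test sequence. Hence $\{S(g_n)\}$ is Mackey null.

From now on, $Q$ is any weakly compact disc with dense span.

*(B)⇒(A).* Fix $a\in E^*$ of norm one. For $j\in\mathbb N$ and $b\in B^*$ put $g_{j,b}:=\max\{a/j,b\}$. Its subdifferential at $0$ is the segment $[a/j,b]$, so we can write

$$S(g_{j,b})=(1-\lambda_j(b))\,a/j+\lambda_j(b)\,b,\qquad\lambda_j(b)\in[0,1].$$

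Put

$$V_j:=\{b\in B^*:\ \lambda_j(b)\ge1/2,\ \|b\|_Q\le1/j\}.$$

Let $b_j\in V_j$. Then $\{b_j\}$ is weak* null, so $g_{j,b_j}\to0$ pointwise. Since $g_{j,b_j}\ge-\|\cdot\|/j$, this is a test sequence. By (B), $\{\lambda_j(b_j)b_j\}$ is Mackey null, and hence so is $\{b_j\}$. This proves (α).

Now fix $j$, and let $\{b_k\}\subset B^*$ be Mackey null. The functions $g_{j,b_k}$ converge, uniformly on weakly compact sets, to the weakly continuous function $\max\{a/j,0\}$. So they form a test sequence. By (B), $(1-\lambda_j(b_k))a/j\to0$, whence $\lambda_j(b_k)\to1$. Since also $\|b_k\|_Q\to0$, we obtain (β). Lemma 2 gives (A).

*(D)⇒(A) in the stated cases.* Let $E$ be separable. If all weak* null sequences are Mackey null, Lemma 2 applies to $V_n:=\{b\in B^*:\|b\|_Q\le1/n\}$. So we may fix a weak* null sequence $\{u_k^*\}\subset B^*$, a weakly compact set $K_0$ and $\eta>0$ with $\|u_k^*\|_{K_0}\ge\eta$ for all $k$.

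*Step 1: a diagonal property.* Suppose that $\{b_{j,k}\}_k\subset B^*$ is Mackey null for each $j$. We claim that $\{b_{j,k_j}\}_j$ is Mackey null for suitable indices $k_j$.

Discarding initial terms, assume that $\|b_{j,k}\|_Q\le1/j$ for all $j,k$. Enumerate $\mathbb N^2$ as a sequence. Along this enumeration, both $b_{j,k}$ and $u_k^*/j$ are weak* null. Thus the functions

$$g_{j,k}:=\max\{u_k^*/j,\ b_{j,k}\}$$

tend to $0$ pointwise. On a weakly compact set $K$ we have

$$g_{j,k}\ge-\min\{\|u_k^*\|_K/j,\ \|b_{j,k}\|_K\}.$$

The first entry of the minimum is small for large $j$, uniformly in $k$. The second tends to zero for each fixed $j$. So the minimum tends to zero along the enumeration, and $\{g_{j,k}\}$ is a test sequence.

By (D), there are $\lambda_{j,k}\in[0,1]$ such that

$$s_{j,k}:=(1-\lambda_{j,k})u_k^*/j+\lambda_{j,k}b_{j,k}$$

is Mackey null along the enumeration. For fixed $j$,

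$$(1-\lambda_{j,k})\eta/j\le\|s_{j,k}\|_{K_0}+\|b_{j,k}\|_{K_0}\longrightarrow0\quad(k\to\infty).$$

Choose $k_j$ with $\lambda_{j,k_j}\ge1/2$. Then, for every weakly compact $K$,

$$\|b_{j,k_j}\|_K\le2\|s_{j,k_j}\|_K+2\|u^*_{k_j}\|_K/j\longrightarrow0,$$

as claimed.

*Step 2: coding weakly compact sets.* Give $\Omega:=B^{\mathbb N}$ the product of the norm topologies, so that it is Polish. For $w\in\Omega$ put $\|b\|_w:=\sup_i|\langle b,w_i\rangle|$. This is a lower semicontinuous function of $w$. Let $W$ be the set of $w\in\Omega$ with relatively weakly compact range.

Suppose that $E$ embeds in a space $Z$ strongly generated by a weakly compact disc $H$. Grothendieck's lemma says that a set lying within every positive distance of some weakly compact set is relatively weakly compact. It gives

$$W=\bigcap_l\bigcup_m\bigcap_i\{w:\operatorname{dist}_Z(w_i,mH)\le1/l\},$$

so $W$ is Borel.

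For any separable $E$, the set $W$ is coanalytic. Indeed, $w\notin W$ exactly when (4) holds for some $\theta>0$, some terms $z_n=w_{i_n}$ and some $z_j^*\in B^*$. Necessity was shown in the proof of Lemma 1. For sufficiency, suppose that $\{z_n\}$ has a weak cluster point $z$, and let $z^*$ be a weak* cluster point of $\{z_j^*\}$. Then (4) gives both $\langle z^*,z\rangle\ge\theta$ and $\langle z^*,z\rangle=0$, which is impossible. Since $B^*$ is weak* compact and metrizable, and (4) is a Borel condition, $\Omega\setminus W$ is analytic.

Thus Theorem 2 applies to $W$ under either of our assumptions.

*Step 3: covering $W$.* Call $F\subset\Omega$ *$\epsilon$-small* if every Mackey null sequence $\{b_k\}\subset B^*$ satisfies $\sup_{w\in F}\|b_k\|_w\le\epsilon$ for large $k$. By lower semicontinuity, the closure of an $\epsilon$-small set is $\epsilon$-small. We claim that, for each $\epsilon>0$, countably many closed $\epsilon$-small sets cover $W$.

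If not, Theorem 2 gives a $G_\delta$ set $G\subset W$ with no such cover. Remove from $G$ all relatively open sets that have such a cover. Their union has one too, by the Lindelöf property. The remainder $P$ is therefore a nonempty Polish space in which no nonempty open set is $\epsilon$-small.

Let $O_1,O_2,\dots$ list a base of nonempty open subsets of $P$, each repeated infinitely often. For each $j$ there is a Mackey null sequence $\{b_{j,k}\}_k\subset B^*$ with $\sup_{w\in O_j}\|b_{j,k}\|_w>\epsilon$ for all $k$. Step 1 gives a Mackey null diagonal $b_j:=b_{j,k_j}$. The sets

$$\bigcup_{j\ge m}\{w\in P:\|b_j\|_w>\epsilon\},\qquad m\in\mathbb N,$$

are open and dense in $P$. By the Baire theorem, some $w\in P\subset W$ satisfies $\|b_j\|_w>\epsilon$ for infinitely many $j$. This contradicts the fact that $\{b_j\}$ is Mackey null, and proves the claim.

*Step 4: conclusion.* For each $l$, cover $W$ by $(1/l)$-small sets $F_{l,1},F_{l,2},\dots$. Put

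$$V_n:=\{b\in B^*:\ \|b\|_w\le1/l\ \text{ whenever } l,i\le n\text{ and }w\in F_{l,i}\}.$$

Smallness gives (β). Every nonempty weakly compact subset of $B$ contains a norm dense sequence $w$, and $w\in W$. For each $l$ this $w$ belongs to some $F_{l,i}$, which gives (α). By Lemma 2, $E$ is SWCG. ■

**Remark 4** Mercourakis and Stamati (2006) constructed a closed subspace of $L_1[0,1]$ which is not SWCG. By Theorem 5, with no additional axiom, the Mackey form of the Attouch theorem holds in $L_1[0,1]$ but fails in this subspace, even for 1-Lipschitz sublinear functions. We do not know whether the measurable cardinal can be removed from Theorem 5, or whether (D) implies (A) for nonseparable WCG spaces.

The same method shows that the WLD assumption in Theorem 3 is exact in two classical classes of spaces. We say that *the pointwise criterion holds in $E$* if (i) and (2) always yield sequences satisfying (a)–(c) of Theorem 3.

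**THEOREM 6** *The pointwise criterion fails in every space containing an isomorphic copy of $\ell_1(\omega_1)$. If $E$ has an unconditional basis of any cardinality, or is the dual of a separable space, then the criterion holds in $E$ if and only if $E$ is WLD.*

*Proof.* In WLD spaces the criterion holds by Theorem 3. Suppose now that it holds in $E$. For $g\in\mathcal S$ we have $g(x)+\|x-y\|\ge g(y)$. Consequently, for every sequence $\{g_n\}\subset\mathcal S$,

$$\liminf_ng_n(y)\ge0\ \text{ for all }y\quad\Longrightarrow\quad\text{some sequence }x_n^*\in\partial g_n(0)\text{ is weak}^*\text{ null}. \tag{6}$$

*Copies of $\ell_1(\omega_1)$.* Suppose that $e_\alpha\in B$, $\alpha<\omega_1$, satisfy $\|\sum a_\alpha e_\alpha\|\ge2\eta\sum|a_\alpha|$ for all finite sums, where $\eta>0$. As in Example 5.3 of Correa, Pérez-Aros and Santander (2025), we use support functions of increasing weak* compact convex sets. Put

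$$C_n:=\Big\{x^*\in B^*:\ \sum_\alpha\big(\eta-\langle x^*,e_\alpha\rangle\big)^+\le n\Big\}.$$

For each $y\in E$ there is a finite set $F$ such that $\operatorname{conv}\{e_\alpha:\alpha\notin F\}$ has distance at least $\eta$ from $\mathbb Ry$. Otherwise, infinitely many disjointly supported convex combinations would lie within $\eta$ of $\mathbb Ry$. They are $4\eta$-separated, so $\mathbb Ry$ would contain a bounded $2\eta$-separated sequence, which is impossible.

Separation gives $x^*\in B^*$ with $\langle x^*,y\rangle=0$ and $\langle x^*,e_\alpha\rangle\ge\eta$ for $\alpha\notin F$. Thus $x^*\in C_n$ for $n\ge2|F|$. For $y=0$ we may take $F=\emptyset$, so all $C_n$ are nonempty. The support functions $g_n$ of $C_n$ therefore satisfy the hypothesis of (6), and $\partial g_n(0)=C_n$.

However, each element of $C_n$ is smaller than $\eta$ at only countably many $e_\alpha$. For any choice of $x_n^*\in C_n$, some $\alpha$ then satisfies $\langle x_n^*,e_\alpha\rangle\ge\eta$ for all $n$. This contradicts (6).

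*Unconditional bases.* Let $\{e_\gamma\}$ be a normalized unconditional basis. If a functional were nonzero at uncountably many $e_\gamma$, its modulus would be bounded away from zero on uncountably many of them. By unconditionality, $E$ would then contain $\ell_1(\omega_1)$. Hence the segments $[-e_\gamma,e_\gamma]$ form an admissible family, and $E$ is WLD.

*Duals of separable spaces.* Let $E=Y^*$ with $Y$ separable. We show that $E$ is separable, and therefore WLD. First, $Y$ does not contain $\ell_1$. Otherwise $\ell_\infty$ would be a quotient of $E$, and a copy of $\ell_1(\omega_1)$ in $\ell_\infty$ would lift to $E$.

Next, weak* null sequences in $B^*$ have the diagonal property of Step 1 above. Given such sequences $\{b_{j,k}\}_k$, fix $a\in E^*$ of norm one and apply (6) to an enumeration of the functions $\max\{a/j,b_{j,k}\}$. We obtain a weak* null family $(1-\lambda_{j,k})a/j+\lambda_{j,k}b_{j,k}$. For fixed $j$ this forces $\lambda_{j,k}\to1$, and indices with $\lambda_{j,k_j}\ge1/2$ give a weak* null diagonal.

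Suppose that $E$ is not separable. Take an uncountable set $T\subset B$ with mutual distances greater than $1/2$. Give $B$ the compact metrizable topology $\sigma(E,Y)$. After removing countably many points, $T$ has no isolated points. Let $P$ be its closure.

Let $O\subset P$ be relatively open and nonempty. Choose $t\in O\cap T$ and $t_k\in(O\cap T)\setminus\{t\}$ converging to $t$. Choose $y_k$ in the unit ball of $Y$ with $\langle t_k-t,y_k\rangle>1/2$. By the theorem of Rosenthal (1974), bounded sequences in $Y$ have weakly Cauchy subsequences. So we may assume that $\{y_k\}$ is weakly Cauchy and that $|\langle t_{k+1}-t,y_k\rangle|<1/8$. The vectors $b_k:=(y_{k+1}-y_k)/2$ form a weak* null sequence in $B^*$, are continuous on $P$, and satisfy $\langle t_{k+1},b_k\rangle>1/8$ for large $k$. Discarding initial terms, we get $\sup_Ob_k>1/8$ for all $k$.

Do this for a base $O_1,O_2,\dots$ of $P$ in which each set is repeated infinitely often. The diagonal property gives a weak* null sequence $\{b_j\}\subset Y$ with $\sup_{O_j}b_j>1/8$. The sets $\bigcup_{j\ge m}\{t\in P:\langle t,b_j\rangle>1/8\}$ are open and dense in $P$, so they have a common point $t$. Then $\langle t,b_j\rangle\not\to0$, a contradiction. ■
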